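# A Sharp Feedback Threshold for Uniqueness, and Conditions for Global Stability, in Heterogeneous Adoption-Opinion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When adoption improves opinions and opinions promote adoption, the fate of an innovation may depend on its initial diffusion. We study this question for the heterogeneous adoption-opinion model of Alutto, Bellotti, Dabbene and Ravazzi, with nondegenerate rates and positive baseline opinions. Suppose that full adoption can at most double each opinion, and that adoption and dismissal rates are at most $1/5$ per step. Then adoption dies out from every initial state if the reproduction number is at most one. Otherwise there is a unique adoption-diffused equilibrium, and it is locally exponentially stable. The factor two is optimal. We prove that this equilibrium is also globally stable in two regimes. In the first, the feedback gain and the adoption and dismissal rates are below a small absolute constant, while the network and the reversion rate are arbitrary. In the second, reversion satisfies an explicit lower bound, and above the threshold global stability is equivalent to uniqueness for feedback of any strength.

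## I. Introduction

A temporary incentive for a sustainable technology, such as electric vehicles, can have a permanent effect only if the long-run outcome depends on the initial state. It is therefore useful to know when the interplay of opinions and behaviors creates tipping points, and when it leads to a single adoption level.

Diffusion models in the tradition of Bass [1] describe adoption as a contagion, and the Friedkin-Johnsen model [2] describes opinions anchored to a predisposition. The two kinds of dynamics have been coupled in several ways. For example, [3] studies consensus-driven adoption and observes tipping behavior, and [4] couples a discrete-time epidemic with polar opinions. In [5], [6], adopters may become dissatisfied and later reconsider.

Alutto, Bellotti, Dabbene and Ravazzi [7] adapt this framework to communities with different mobility levels. Their Theorem 1 gives the local threshold of the adoption-free equilibrium. It gives global extinction when the reproduction number is below one even at the most favorable opinions. Above the threshold, it gives at least one adoption-diffused equilibrium, with stability under a condition $\rho(G)<1$.

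Further results concern related models. For local contacts, [6, Theorem 1] sharpens the extinction condition, and [6, Theorem 2] states uniqueness and global stability under a contraction-type inequality on the rates. Both properties are left open there when that inequality fails. For competing technologies with no return to the susceptible class, [8] proves uniqueness and convergence under feedback bounds that tend to zero with the dismissal rates.

With frozen opinions, the adoption layer is a discrete-time multi-group SIRS model. In continuous time and with constant rates, Gatti and Como [9] prove uniqueness and local stability of the endemic equilibrium on general networks. Global stability is known for rank-one contacts with a common recovery rate [9], [10], and under further conditions on the rates [11]. These results do not cover positive opinion feedback.

### A. Our contribution

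We measure the feedback by a gain $\kappa$, the largest relative increase of an opinion that full adoption can cause. It depends only on the opinion layer. Let $\tau$ be the largest adoption or dismissal rate. Under Assumption 1 below, we strengthen [7, Theorem 1] as follows.

- For $\tau\le1/2$, we find the best extinction threshold expressible through $\kappa$ and the reproduction number. For $\kappa\le1$ it equals the local threshold.
- For $\kappa\le1$, the adoption-diffused equilibrium is unique, and it is locally exponentially stable if $\tau\le1/5$. Uniqueness can fail for every $\kappa>1$. We also show that the earlier condition $\rho(G)<1$ is never satisfied.
- This equilibrium is globally stable if $\kappa$ and $\tau$ are below an absolute constant. The constant is small and we do not compute it. It is independent of the network, the heterogeneity, the reversion rate and the distance from the threshold.
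- Under an explicit fast-reversion condition, and for any $\kappa$, we characterize global extinction. Above the threshold we also characterize global convergence.

The proofs use several known ideas: comparison with SIS dynamics [12], logarithmic Lyapunov functions [13], persistence arguments [14], monotone input-output systems [15], dynamic multipliers [16] and hypocoercive cross terms [17]. In a single population, superlinear incidence is known to cause backward bifurcations [18] and oscillations [19], and our examples use these mechanisms.

### B. Outline

Section II presents the model and the main theorem. Section III compares it with the earlier conditions and shows which bounds are sharp. Section IV lists what remains open. The proofs of the theorems are in the Appendix.

### C. Notation

We write $\mathbf 1$ and $\mathbf 0$ for the constant vectors, $I$ for the identity matrix and $\rho$ for the spectral radius. Vector inequalities are entrywise. For a sequence $u$, we set $u^+(t)=u(t+1)$. The notation $u\lesssim v$ means $u\le Cv$ for an absolute constant $C$.

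## II. Model description and analysis

### A. Adoption dynamics

Community $i\in\{1,\dots,n\}$ has population share $f_i>0$ and mobility $m_i>0$. Its fractions of susceptible, adopting and dissatisfied individuals satisfy $s_i+a_i+d_i=1$. Define

$$b_i=\beta m_i,\qquad w_i=\frac{m_if_i}{\sum_k m_kf_k},\qquad z=\sum_i w_ia_i .$$

Thus $z\in[0,1]$ is the mobility-weighted adoption level. Dividing the compartments of [7, Eq. (1)] by $f_i$ gives

$$a_i^+=(1-\delta_i)a_i+b_ix_izs_i,\qquad d_i^+=(1-\gamma x_i)d_i+\delta_ia_i. \tag{1}$$

Here $x_i$ is the opinion of community $i$, $\delta_i$ is its dismissal rate and $\gamma$ is the reversion rate. In the vector form of [7], the role of $w_i$ is played by $cm_i$.

### B. Opinion dynamics

Let $W$ be the social interaction matrix. Let $\Lambda$ and $\Xi=\mathrm{diag}(\xi)$ be nonnegative diagonal matrices with $\Lambda+\Xi\le I$. Opinions follow

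$$x^+=(I-\Lambda-\Xi)x^0+\Lambda Wx+\xi z. \tag{2}$$

In [7], the predisposition $x^0\in[0,1]^n$ is also the initial opinion. We keep $x^0$ fixed and allow any $x(0)\in[0,1]^n$.

### C. Coupled adoption-opinion model

Set

$$x^*=(I-\Lambda W)^{-1}(I-\Lambda-\Xi)x^0,\qquad h=(I-\Lambda W)^{-1}\xi,\qquad X(z)=x^*+hz.$$

The vector $X(z)$ is the limiting opinion when adoption is held at level $z$. The following assumption is in force throughout.

**Assumption 1.** The matrix $W$ is row-stochastic, $\rho(\Lambda W)<1$ and $x^*>\mathbf 0$. Moreover, $b_i\in(0,1]$ and $\delta_i,\gamma\in(0,1)$ for all $i$.

Equation (1) moves mass between compartments with probabilities in $[0,1]$, and (2) is a convex combination. Hence the compact set

$$\Omega=\{(a,d,x)\in[0,1]^{3n}:a+d\le\mathbf 1\}$$

is invariant, and $x^*+h\le\mathbf 1$.

### D. Equilibrium points and stability analysis

We use three parameters:

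$$\mathcal R=\sum_i\frac{w_ib_ix_i^*}{\delta_i},\qquad \kappa=\max_i\frac{h_i}{x_i^*},\qquad \tau=\max_i\max\{b_i,\delta_i\}.$$

The condition $\kappa\le1$ says that $X(1)\le2X(0)$. It holds on every network if $\xi\le(I-\Lambda-\Xi)x^0$.

The reproduction number of [7] is $R_0^A(x)=\rho(I-\mathrm{diag}(\delta)+\mathrm{diag}(x)bw^T)$. For $x>\mathbf 0$, it is the largest real root $\lambda$ of $\sum_iw_ib_ix_i/(\lambda-1+\delta_i)=1$. Therefore $R_0^A(x^*)-1$ and $\mathcal R-1$ have the same sign.

The *adoption-free equilibrium* (AFE) is $(\mathbf 0,\mathbf 0,x^*)$. An *adoption-diffused equilibrium* (ADE) is an equilibrium with $a\ne\mathbf 0$. Define

$$F_i(z)=\Big[z+\frac{\delta_i}{X_i(z)}\Big(\frac z\gamma+\frac1{b_i}\Big)\Big]^{-1},\qquad F(z)=\sum_iw_iF_i(z).$$

**Proposition 1.** The ADEs correspond bijectively to the roots $z^\dagger\in(0,1)$ of $F=1$, through

$$a_i^\dagger=z^\dagger F_i(z^\dagger),\qquad x^\dagger=X(z^\dagger),\qquad d_i^\dagger=\frac{\delta_ia_i^\dagger}{\gamma x_i^\dagger}.$$

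Moreover, $F(0)=\mathcal R$ and $F(1)<1$.

*Proof.* At an equilibrium, $x=X(z)$ and $b_ix_izs_i=\delta_ia_i=\gamma x_id_i$. Together with $s_i+a_i+d_i=1$, this gives $a_i=zF_i(z)$. It remains to impose $z=w^Ta$. The two boundary values follow from the definition of $F$. ∎

We also need an upper bound on long-run adoption. With $P_i(z)=b_iX_i(z)z$, let

$$\bar z=\max\Big\{z\in[0,1]:\ \sum_i\frac{w_iP_i(z)}{\min\{1,P_i(z)+\delta_i\}}\ge z\Big\}. \tag{3}$$

The AFE is *globally asymptotically stable* (GAS) if it is stable and attracts all of $\Omega$. An ADE is GAS if it is stable and attracts every state with $a(0)\neq\mathbf 0$.

**Theorem 1.** For the model (1)–(2) under Assumption 1, the following statements hold.

**(i)** If $\bar z=0$, the AFE is GAS. This is so in each of the following cases:

- (a) $R_0^A(x^*+h)<1$;
- (b) $\tau\le1/2$, $\kappa\le1$ and $\mathcal R\le1$;
- (c) $\tau\le1/2$, $\kappa>1$ and $\mathcal R<4\kappa/(1+\kappa)^2$.

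**(ii)** If $\mathcal R>1$ and $\kappa\le1$, there is exactly one ADE. If also $\tau\le1/5$, it is locally exponentially stable. More generally, for $\tau\le1/5$, every ADE with $\kappa(1-z^\dagger)<1$ is locally exponentially stable.

**(iii)** There is an absolute constant $\varepsilon_0>0$ such that, if $\mathcal R>1$, $\kappa\le\varepsilon_0$ and $\tau\le\varepsilon_0$, the unique ADE is GAS.

**(iv)** Suppose that

$$\sqrt\gamma\ \ge\ \sqrt{b_i\bar z}+\sqrt{\delta_i/x_i^*}\qquad\text{for all }i. \tag{4}$$

Then the AFE is GAS if and only if there is no ADE. If $\mathcal R>1$, an ADE is GAS if and only if it is the only ADE. In particular, the ADE is GAS when (4) holds, $\mathcal R>1$ and $\kappa\le1$.

## III. Comparison between different stability conditions

### A. Earlier conditions

The extinction condition of [7] is $R_0^A(\bar x)<1$, where $\bar x=(I-\Lambda-\Xi)x^0+\Lambda\mathbf 1+\xi$. Since $\bar x\ge x^*+h$, it implies case (i)(a), which is the analogue of [6, Theorem 1]. Cases (b) and (c) go further. For instance, if $h=x^*$, case (a) requires $\mathcal R<1/2$, while case (b) reaches $\mathcal R=1$.

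The condition $\rho(G)<1$ of [7, Theorem 1(ii)] cannot hold at an ADE. The nonnegative matrix $G$ has a diagonal entry $\varphi$, defined as a maximum over $a,d,x$. Choosing $a=d=\mathbf 0$ and $x=\mathbf 1$ gives

$$\rho(G)\ge\varphi\ge\|I-\mathrm{diag}(\delta+p)+bw^T\|_\infty$$

for a vector $p$ with $0\le p_i\le b_iz^\dagger$. On the other hand,

$$1=F(z^\dagger)<\sum_i\frac{w_ib_i}{b_iz^\dagger+\delta_i}\le\sum_i\frac{w_ib_i}{p_i+\delta_i}.$$

Hence $\sum_iw_ib_i/(\lambda-1+p_i+\delta_i)=1$ has a root $\lambda>1$. This root is an eigenvalue of the matrix above, so $\rho(G)>1$.

### B. Stronger feedback

The next result shows that the thresholds in Theorem 1(i)(b)–(c), and the bound $\kappa\le1$ for uniqueness, are optimal. It also shows that (4) cannot be dropped from Theorem 1(iv).

**Theorem 2.** Each of the following occurs in a model satisfying Assumption 1, with $\tau$ arbitrarily small.

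**(i)** For any prescribed $\kappa>1$ and $\mathcal R\in(4\kappa/(1+\kappa)^2,1)$, there are at least two ADEs.

**(ii)** For any prescribed $\kappa>1$, we have $\mathcal R>1$ and there are at least three ADEs.

**(iii)** For any prescribed $\kappa\ge4$, we have $\mathcal R=2$, and the ADE is unique and unstable.

## IV. Conclusion

Multiple adoption-diffused equilibria require that adoption can more than double some opinion. Within this limit, and for $\tau\le1/5$, the reproduction number separates global extinction from a unique locally stable adoption level. When that level is globally stable, as in Theorem 1(iii)–(iv), a temporary intervention cannot change the long-run outcome of an innovation that already has adopters.

We have not proved global stability of the ADE on the whole range $\kappa\le1$, $\tau\le1/5$ when (4) fails. That case remains open, as does the extension to general contact networks.

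## Appendix

### A. Proof of Theorem 1(i)

A *complete trajectory* is a solution in $\Omega$ defined for all $t\in\mathbb Z$. Along it,

$$x(t)=x^*+\sum_{k\ge0}(\Lambda W)^k\xi\,z(t-1-k), \tag{5}$$

so $X(\inf z)\le x(t)\le X(\sup z)$. If $z$ is constant, each community evolves as a Markov chain whose transition matrix has powers converging to a rank-one matrix. The complete trajectory is then an equilibrium.

**Lemma 1.**

- (a) If $\mathcal R>1$ and $a(0)\ne\mathbf 0$, then $\inf_{t\ge0}z(t)>0$.
- (b) If the AFE is the only complete trajectory, it is GAS.
- (c) If $\mathcal R>1$ and an ADE is the only complete trajectory with $\inf z>0$, it is GAS.

*Proof.* (a) On the invariant set $\{a=\mathbf 0\}$, trajectories converge uniformly to the AFE. By uniform continuity, there are $T$ and $\epsilon>0$ such that $z(t-T)\le\epsilon$ implies $x_i(t)s_i(t)\ge x_i^*/\mathcal R$ for all $i$.

Let $Y=\sum_iw_ia_i/\delta_i$, so that $Y\ge z$. With $c=1-\max_i\delta_i>0$,

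$$Y^+\ge cY,\qquad Y^+-Y=z\Big(\sum_i\frac{w_ib_ix_is_i}{\delta_i}-1\Big).$$

Let $t\ge T$. If $Y(t-T)\le\epsilon$, then $Y(t+1)\ge Y(t)$. Otherwise $Y(t+1)\ge c^{T+1}\epsilon$. By induction, $Y\ge c^{T+1}\min\{Y(0),\epsilon\}$ at all times. Finally, $z\ge Y\min_i\delta_i$.

(b), (c) Every $\omega$-limit set is a union of complete trajectories. In case (c) these have $\inf z>0$, by (a). This proves attraction.

Suppose that the equilibrium is not stable. Then trajectories starting arbitrarily close to it leave a fixed small ball, and their first exit times tend to infinity. Shift these times to zero and extract a limit. We obtain a nonconstant complete trajectory that lies in the closed ball for $t<0$. In case (c) it has $\inf z>0$, by (a). This is a contradiction. ∎

Consider a complete trajectory and let $U=\sup z$. Then $a_i^+\le(1-\delta_i-P_i(U))a_i+P_i(U)$. Taking suprema gives

$$\sup a_i\le \frac{P_i(U)}{\min\{1,P_i(U)+\delta_i\}},\qquad\text{and hence}\qquad \sup z\le\bar z. \tag{6}$$

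If $\bar z=0$, Lemma 1(b) applies.

In case (a), the sum in (3) is at most $z\sum_iw_ib_i(x_i^*+h_i)/\delta_i$, which is less than $z$ for $z>0$.

If $\tau\le1/2$, then $P_i+\delta_i\le1$. By Jensen's inequality, the sum in (3) is at most $q/(1+q)$, where $q=\mathcal Rz(1+\kappa z)$. For $z>0$, this is less than $z$ exactly when

$$\mathcal R(1+\kappa z)(1-z)<1.$$

On $(0,1]$, the product $(1+\kappa z)(1-z)$ is less than one if $\kappa\le1$. It is at most $(1+\kappa)^2/(4\kappa)$ if $\kappa>1$. This proves (b) and (c). ∎

### B. Proof of Theorem 1(ii)

Fix an ADE. We omit the index $i$ when a single community is considered. Set

$$\sigma=\frac s{s^\dagger},\quad y=\frac a{a^\dagger},\quad r=\frac d{d^\dagger},\quad \chi=\frac x{x^\dagger},\quad \zeta=\frac z{z^\dagger},\quad j=\chi\sigma\zeta,$$

and write $\hat u=u-1$ for any of these variables. Define also

$$p=bx^\dagger z^\dagger,\quad g=\gamma x^\dagger,\quad \eta=\frac{hz^\dagger}{x^\dagger},\quad \pi_i=\frac{w_ia_i^\dagger}{z^\dagger}.$$

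Then $ps^\dagger=\delta a^\dagger=gd^\dagger$, the weights $\pi_i$ sum to one, and (1) becomes

$$\sigma^+=\sigma+p(\chi r-j),\qquad y^+=y+\delta(j-y),\qquad r^+=r+g(y-\chi r), \tag{7}$$

$$s^\dagger\hat\sigma+a^\dagger\hat y+d^\dagger\hat r=0,\qquad \zeta=\sum_i\pi_iy_i. \tag{8}$$

If $\kappa(1-z^\dagger)<1$, then

$$\sum_i\pi_i\eta_i\le\frac{\kappa z^\dagger}{1+\kappa z^\dagger}<z^\dagger\le\sum_i\pi_ia_i^\dagger. \tag{9}$$

The last step is the inequality $(\sum_iw_ia_i^\dagger)^2\le\sum_iw_i(a_i^\dagger)^2$.

*Uniqueness.* Differentiation at a root of $F=1$ gives

$$z^\dagger F'(z^\dagger)=\sum_i\pi_i\big[s_i^\dagger+\eta_i(1-a_i^\dagger)-1\big]\le\sum_i\pi_i(\eta_i-a_i^\dagger).$$

For $\kappa\le1$, this is negative at every root by (9). Hence there is at most one root, and there is one if $\mathcal R>1$.

*Stability.* Suppose that the linearization has an eigenvalue $\lambda$ with $|\lambda|\ge1$, and let hats denote the components of an eigenvector. Set

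$$D=\lambda-1,\qquad u=p+g,\qquad e=pg/u,\qquad T=\delta+e.$$

The linearized equations are $D\hat y=\delta(\hat\sigma+\hat\chi+\hat\zeta-\hat y)$ and $D\hat r=g(\hat y-\hat\chi-\hat r)$. Eliminating $\hat\sigma$ and $\hat r$ with (8) gives

$$Q\hat y=\delta(D+g)\hat\zeta+\delta(D+u)\hat\chi,\qquad Q=D^2+(u+\delta)D+uT. \tag{10}$$

As a function of $\lambda$, $Q$ vanishes at the two nontrivial eigenvalues of the primitive three-state chain with transition probabilities $p,\delta,g$. Thus $Q\ne0$ for $|\lambda|\ge1$. The Neumann series of $(\lambda I-\Lambda W)^{-1}$ gives $|\hat\chi_i|\le\eta_i|\hat\zeta|$. In particular $\hat\zeta\ne0$, since otherwise the eigenvector vanishes.

We claim that, for $p,\delta\le1/5$ and $|\lambda|\ge1$,

$$|Q|\ge\delta|D+u|,\qquad |Q|\ge T|D+g|. \tag{11}$$

Since $\delta/T=1-a^\dagger$, the claim gives $|\hat\zeta|\le\sum_i\pi_i(1-a_i^\dagger+\eta_i)|\hat\zeta|$, which contradicts (9).

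By the maximum principle, it suffices to prove (11) for $|\lambda|=1$. Let $v=|D|^2$, so that $\mathrm{Re}\,D=-v/2$. Expansion gives

$$|Q|^2-\delta^2|D+u|^2=c_2v^2+u\big[u(1-T)-(2+\delta)e\big]v+u^2(T^2-\delta^2),$$

$$|Q|^2-T^2|D+g|^2=c_2v^2+(B_1-B_2)v+c_0,$$

where

$$c_2=(1-p)(1-g)(1-\delta)+pg\delta,\qquad c_0=T^2(p^2+2pg),$$

$$B_1=(u-e)(u-e-uT),\qquad B_2=T(2e+pT).$$

We have $e\le\min\{p,u/4,1/6\}$ and $T\le2/5$. Hence the first polynomial has nonnegative coefficients, and $B_1\ge0$. For the second polynomial there are two cases.

- If $g\ge3/5$, then $B_1\ge g\big(g-\tfrac25(g+\tfrac15)\big)\ge\tfrac{21}{125}>\tfrac{62}{375}\ge B_2$.
- If $g\le3/5$, then $c_2\ge1/4$. Since $2e\le\sqrt{pg}$, we get $B_2^2\le T^2(\sqrt{pg}+p/2)^2\le c_0\le4c_2c_0$.

In both cases it is nonnegative for $v\ge0$. ∎

### C. Proof of Theorem 1(iii)

Let $\mathcal R>1$ and $\kappa,\tau\le\varepsilon\le1/100$. We keep the notation of Part B. The ADE is unique and locally asymptotically stable. By Lemma 1(a), the $\omega$-limit set of a trajectory with $a(0)\ne\mathbf 0$ contains a complete trajectory with $\inf z>0$. It suffices to show that any such complete trajectory comes arbitrarily close to the ADE.

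Fix one. From each compartment, the probability of being an adopter two steps later is bounded away from zero. Hence $\inf y_i>0$.

For a bounded sequence $u$, let $\langle u\rangle$ be the limit of $T^{-1}\sum_{t=1}^Tu(t)$ along a fixed free ultrafilter. This mean is linear, positive and shift-invariant. Put $\|u\|=\langle u^2\rangle^{1/2}$.

Let $K(u)=u\ln u-u+1$, so that $(\sqrt u-1)^2\le K(u)\le(u-1)^2$. Define

$$\mu=1-s^\dagger,\qquad \theta=\frac{y}{\chi\zeta},\qquad \Psi=\Big(\zeta+\frac{1+r}{1+\sigma}\Big)K(\sigma)+\mu\hat r^2+(\sqrt\theta-1)^2,$$

$$\mathcal D=\sum_i\pi_i\langle\Psi_i\rangle,\qquad N^2=z^\dagger\|\hat\zeta\|^2 .$$

We will prove the two estimates

$$\mathcal D\lesssim\varepsilon(\mathcal D+N^2), \tag{12}$$

$$N^2\lesssim\mathcal D+\varepsilon^2N^2. \tag{13}$$

For $\varepsilon$ below an absolute constant, they force $\mathcal D=N=0$. With (14) below, $\sum_i(\hat\sigma_i^2+\hat r_i^2+\hat\chi_i^2)$ then has mean zero, which proves the theorem.

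**Step 1: a priori bounds.** Equation (5) gives

$$|\hat\chi|\le\varepsilon,\qquad \|\hat\chi\|\le\eta\|\hat\zeta\|\le\varepsilon\sqrt{z^\dagger}\,N. \tag{14}$$

From the definitions and the identity $p=\delta a^\dagger+p\mu$,

$$z^\dagger\zeta\le1,\quad s^\dagger\sigma\le1,\quad p\le\varepsilon z^\dagger,\quad p\le2\varepsilon\mu,\quad \sigma^+\ge\sigma/2. \tag{15}$$

By (7), $\sup y\le\sup j$ and $\sup r\le2\sup y$. Thus $a^\dagger r\le2$. Also $d^\dagger r\le1$, so $\mu r\le3$. If $\mu\ge1/2$, this gives $r\le6$. If $\mu<1/2$, then $\sigma<2$ and $j\le4/z^\dagger$ at all times. Therefore

$$\mu r\le3,\qquad z^\dagger r\le8,\qquad r\le6\ \text{ whenever }\sigma\ge2. \tag{16}$$

Finally, the definition of $\Psi$ gives

$$(1+r+\zeta)\hat\sigma^2\lesssim\Psi\ \ \text{ if }\sigma\le2,\qquad 1+\sigma\zeta+\ln\sigma\lesssim\Psi\ \ \text{ if }\sigma\ge2. \tag{17}$$

**Step 2: a pointwise inequality.** Let $\ell(u)=\delta^{-1}\ln(1-\delta+\delta u)$. This function is increasing and satisfies

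$$\ell(u)\ge\ln u,\qquad \ell(u)\ge u-1-\delta(u-1)^2.$$

Define

$$\phi(\sigma)=\begin{cases}\hat\sigma-(\tfrac32-\sigma)\hat\sigma^2,&\sigma\le1,\\[2pt] 1-\dfrac1\sigma+\dfrac{K(\sigma)}{24\sigma},&\sigma\ge1,\end{cases}$$

$$L=\chi\zeta(\sigma\phi-\hat\sigma)+\theta-1+\ell(\sigma/\theta)-r\phi+\hat r(s^\dagger\hat\sigma+\mu\hat r).$$

**Lemma 2.** At all times, $\Psi\lesssim L$.

*Proof.* Suppose first that $\sigma\ge1$. Put $\alpha=1-1/\sigma\le\mu$ and $k=K(\sigma)/\sigma=\ln\sigma-\alpha\ge\alpha^2/2$. Using $\ell\ge\ln$ and $\theta-1-\ln\theta\ge(\sqrt\theta-1)^2$, we get

$$L\ge\frac{\chi\zeta K(\sigma)}{24}+(\sqrt\theta-1)^2+k-\frac{rk}{24}-\hat r\alpha(1-s^\dagger\sigma)+\mu\hat r^2 .$$

Since $0\le1-s^\dagger\sigma\le\mu$, we have $|\hat r|\alpha(1-s^\dagger\sigma)\le\frac34\mu\hat r^2+\frac23k$. Moreover $rk\le6k+\mu\hat r^2$. Indeed, if $r>6$, then $\sigma<2$ by (16), so $k\le\alpha\le\mu$, and also $r\le\hat r^2$. Hence

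$$L\ge\frac{\chi\zeta K(\sigma)}{24}+(\sqrt\theta-1)^2+\frac k{12}+\frac5{24}\mu\hat r^2\gtrsim\Psi .$$

Suppose now that $\sigma<1$. Put $u=\sigma/\theta$ and $q=(1-\sqrt\sigma)^2$, so that $K(\sigma)\le\hat\sigma^2\le4q$. We have

$$\sigma(\tfrac32-\sigma)\le\tfrac9{16},\qquad (\tfrac32-\sigma)(1+\sqrt\sigma)^2\ge(\tfrac32-\sigma)(1+3\sigma)\ge\tfrac32 .$$

It follows that

$$L\ge\tfrac7{16}\chi\zeta\hat\sigma^2+J+J',\qquad J=\theta-\sigma+\ell(u),\qquad J'=\tfrac32rq+\mu\hat r(r-\sigma).$$

The identity $\hat r(r-\sigma)+rq=(r-\sqrt\sigma)^2$ gives $J'\ge\mu(r-\sqrt\sigma)^2$. For $r\ge1$ we also have $J'\ge\frac32rq+\mu\hat r^2$.

If $u>4$, then $\theta<1$ and $J\ge\ell(4)-1\ge1$, and the claim follows.

Let $u\le4$ and put $m=(\sqrt\theta-\sqrt u)^2$. Since $\theta u=\sigma$, we have $(u-\sqrt\sigma)^2=um$, and $\sigma^{1/4}$ lies between $\sqrt\theta$ and $\sqrt u$. Therefore

$$(u-1)^2\le8m+2q,\qquad(\sqrt\theta-1)^2\le2m+2q,$$

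$$J\ge m-q-\delta(u-1)^2\ge0.9m-1.02q .$$

For $r\ge1$, the term $\frac32rq$ in $J'$ absorbs $1.02q$, and the claim follows.

For $r<1$, equation (8) gives $y>1$, so $\chi\zeta>1/\theta$. Hence

$$M:=\tfrac7{16}\chi\zeta\hat\sigma^2+m\ \ge\ \theta+\frac{\sigma+\frac7{16}\hat\sigma^2}{\theta}-2\sqrt\sigma\ \ge\ 2\sqrt{\sigma+\tfrac7{16}\hat\sigma^2}-2\sqrt\sigma\ \ge\ 1.3q .$$

The last step holds because $2(\sqrt{\sigma+c\hat\sigma^2}-\sqrt\sigma)$ equals $q$ at $c=1/4$, and its ratio to $\sqrt c$ is nondecreasing in $c$. Thus $L\ge0.1M+\mu(r-\sqrt\sigma)^2$. Since $\hat r^2\le2(r-\sqrt\sigma)^2+2q$, the claim follows. ∎

**Step 3: proof of (12).** By (8), $s^\dagger\hat\sigma+\mu\hat r=a^\dagger(r-y)$. Hence $L=L_0+L_1+L_2+L_3$, where

$$L_0=(\zeta-j)+(y/\zeta-1)+\ell(j/y),\qquad L_1=\phi(\sigma)(j-\chi r),$$

$$L_2=a^\dagger\hat r(\chi r-y),\qquad L_3=\hat\chi\big[\hat\zeta-(\theta-1)+r\phi-a^\dagger r\hat r\big].$$

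We have $\langle j\rangle=\langle y\rangle$ and $\ell(j/y)=\delta^{-1}\ln(y^+/y)$. With (8), this gives $\sum_i\pi_i\langle L_{0,i}\rangle=0$. By Lemma 2, it remains to show that $\langle L_k\rangle\lesssim\varepsilon(\langle\Psi\rangle+N^2)$ for $k=1,2,3$.

*The term $L_1$.* Apply Taylor's formula to a primitive of $\phi$, whose increments along $\sigma(t)$ have mean zero. Since $|\phi'|\lesssim1/(1+\sigma)$ and $\sigma^+\ge\sigma/2$,

$$\langle L_1\rangle\lesssim\Big\langle\frac{p(r-\sigma\zeta)^2}{1+\sigma}\Big\rangle .$$

Up to a constant, the averaged expression is at most $p(\hat r^2+\hat\sigma^2+\hat\zeta^2)$ for $\sigma\le2$, and at most $p(1+\sigma\zeta^2)$ for $\sigma\ge2$. By (15) and (17), both are $\lesssim\varepsilon(\Psi+z^\dagger\hat\zeta^2)$.

*The term $L_2$.* Averaging the increment of $\hat r^2$ gives $\langle L_2\rangle=\frac12a^\dagger g\|y-\chi r\|^2$. From (7) we get $\|\hat y\|\le\|\hat j\|$ and

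$$\hat r^+=(1-g)\hat r+g(\hat y-r\hat\chi),\qquad (y-r)^+=(1-g)(y-r)+\delta(j-y)+gr\hat\chi .$$

Thus $\|\hat r\|\le\|\hat j\|+\|r\hat\chi\|$ and $\|y-r\|\le2(\delta/g)\|\hat j\|+\|r\hat\chi\|$. Together these give

$$\|y-\chi r\|\le2\min\{1,\delta/g\}\|\hat j\|+2\|r\hat\chi\| .$$

Using $\delta a^\dagger=ps^\dagger$ and $a^\dagger r\le2$, we obtain

$$\langle L_2\rangle\lesssim\langle ps^\dagger\hat j^2\rangle+\langle r\hat\chi^2\rangle.$$

The second mean is at most $8\varepsilon^2N^2$, by (14) and (16). For $\sigma\le2$ we have $ps^\dagger\hat j^2\lesssim p(\hat\sigma^2+\hat\zeta^2+\hat\chi^2)$. For $\sigma\ge2$ we have $ps^\dagger\hat j^2\lesssim p(1+\sigma\zeta^2)$. The required bound follows from (14), (15) and (17).

*The term $L_3$.* Both $|\theta-1|$ and $a^\dagger r|\hat r|$ are $\lesssim\Psi+\sqrt\Psi$. By (16) and (17), $r|\phi|\lesssim\sqrt{r\Psi}$ for $\sigma\le2$, and $r|\phi|\lesssim\Psi$ for $\sigma\ge2$. Hence

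$$|L_3|\lesssim|\hat\chi|\Big(|\hat\zeta|+\Psi+\sqrt{\Psi/z^\dagger}\Big).$$

The Cauchy-Schwarz inequality and (14) complete the proof of (12).

**Step 4: comparison of averaging filters.** To prove (13) uniformly in the dismissal rates, we compare all communities with one common time scale. For $\nu>0$ and a bounded sequence $v$, let

$$E_\nu v(t)=\sum_{k\ge0}\nu(1+\nu)^{-k-1}v(t-k).$$

This is the bounded solution $V$ of $V(t)-V(t-1)=\nu(v(t)-V(t))$.

**Lemma 3.** Let $\omega>0$, $Z=E_\omega\zeta$, $u=\zeta/Z$ and $f(u)=2(u-1)/(u+1)$. Put $H=(\zeta-Z)^2/(\zeta+Z)$. Then

$$\langle f(u)(\zeta-E_\nu\zeta)\rangle\ge\begin{cases}0,&\nu\ge\omega,\\ \langle H\rangle,&\nu\le\omega.\end{cases}$$

*Proof.* Let $\Gamma$ be smooth and convex on $(0,\infty)$. Let $V$ be a sequence bounded above and away from zero, and set $v=V/Z$. The function $Z\Gamma(V/Z)$ is jointly convex. Its backward increment is therefore at most its current gradient applied to the backward increments of $V$ and $Z$. Averaging gives

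$$0\le\big\langle\Gamma'(v)\,(V(t)-V(t-1))+\omega Z(u-1)(\Gamma(v)-v\Gamma'(v))\big\rangle. \tag{18}$$

Let $\nu\ge\omega$. Take $V=E_\nu\zeta$ and $\Gamma(v)=\int_1^vf$. With $\iota(v)=\int_1^v c f'(c)\,dc$, inequality (18) yields

$$\langle f(u)(\zeta-V)\rangle\ge\Big\langle Z\Big[(f(u)-f(v))(u-v)+\frac\omega\nu\,\iota(v)(u-1)\Big]\Big\rangle .$$

Since $0\le cf'(c)\le1$, the number $\iota(v)$ lies between $0$ and $v-1$. The bracket is thus nonnegative if $(u-1)(v-1)\ge0$. Otherwise, the bound $|f(c)|\ge1-c$ for $c\le1$ gives $(f(u)-f(v))(u-v)\ge|u-1||v-1|$, and the bracket is again nonnegative.

Let $\nu\le\omega$. Take $V=E_\nu Z$ and $\Gamma=K$. The first term in (18) is $\nu(Z-V)\ln v\le0$, so $\langle(Z-V)(u-1)\rangle\ge0$. Also $\langle Z(u-1)\rangle=0$, and hence $\langle V(u-1)\rangle\le0$. The filters satisfy

$$E_\nu\zeta=\frac\nu\omega Z+\Big(1-\frac\nu\omega\Big)V.$$

As $f(u)\le u-1$, we conclude that $\langle f(u)E_\nu\zeta\rangle\le0$. Finally, $\langle f(u)\zeta\rangle=\langle Z(uf(u)-u+1)\rangle=\langle H\rangle$. ∎

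Set $\nu_i=\delta_i/(1-\delta_i)$, so that $y_i^+=E_{\nu_i}j_i$. Choose $\omega$ such that both $\{i:\nu_i\le\omega\}$ and $\{i:\nu_i\ge\omega\}$ have $\pi$-weight at least $1/2$. With $\tilde\zeta=\sum_i\pi_iE_{\nu_i}\zeta$, Lemma 3 gives

$$\langle H\rangle\le2\langle f(u)(\zeta-\tilde\zeta)\rangle .$$

Put $S=|\sqrt\zeta-\sqrt{\tilde\zeta}|$. We have $|\zeta-\tilde\zeta|\le S^2+2\sqrt\zeta\,S$, $|f|\le2$ and $\zeta f(u)^2\le4H$. The Cauchy-Schwarz inequality then gives $\langle H\rangle\lesssim\|S\|^2$.

We bound $\|S\|^2$ by a multiple of $\mathcal K=\sum_i\pi_i\langle\zeta K(\chi_i\sigma_i)\rangle$. First, $\zeta^+=\sum_i\pi_iE_{\nu_i}j_i$, and $(v,v')\mapsto(\sqrt v-\sqrt{v'})^2$ is jointly convex. Hence

$$\big\|\sqrt{\zeta^+}-\sqrt{\tilde\zeta}\big\|^2\le\sum_i\pi_i\big\|\sqrt{j_i}-\sqrt\zeta\big\|^2\le\mathcal K .$$

Second, let $\mathcal E=\sum_i\pi_i\zeta K(y_i/\zeta)$. By (7), (8) and the convexity of $K$,

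$$\mathcal E^++\zeta K(\zeta^+/\zeta)=\sum_i\pi_i\zeta K(y_i^+/\zeta)\le\mathcal E+\sum_i\pi_i\zeta K(\chi_i\sigma_i).$$

Averaging gives $\|\sqrt{\zeta^+}-\sqrt\zeta\|^2\le\mathcal K$. Thus $\|S\|^2\le4\mathcal K$. Since $K(\chi\sigma)\lesssim K(\sigma)+\hat\chi^2$, the bounds (14) and (15) yield

$$\langle H\rangle\lesssim\mathcal D+\varepsilon^2N^2. \tag{19}$$

**Step 5: proof of (13).** The communities with $a_i^\dagger<z^\dagger/4$ have $\pi$-weight at most $1/4$. Hence those with $\nu_i\ge\omega$ and $a_i^\dagger\ge z^\dagger/4$ have $\pi$-weight at least $1/4$. One of them satisfies $\langle\Psi\rangle\le4\mathcal D$. For this community,

$$\mu\ge z^\dagger/4,\qquad p\ge\delta a^\dagger\ge\omega z^\dagger/8 .$$

Let $\psi=\min\{\hat\sigma,2\}$, and define the sequence $e$ by $\psi^+-\psi=p(e-\hat\zeta)$. There are three cases.

- If $\sigma\le2$, then $\sigma^+\le3$ by (15) and (16). Thus $e=\chi(\hat r-\zeta\hat\sigma)-\hat\chi\hat\zeta$.
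- If $2<\sigma\le6$, then $|e|\lesssim1+\zeta$ by (7) and (16).
- If $\sigma>6$, then $\psi^+=\psi$, so $e=\hat\zeta$.

In every case, $z^\dagger e^2\lesssim\Psi+\varepsilon^2z^\dagger\hat\zeta^2$.

Write $\hat\zeta^2=\hat\zeta(\zeta-Z)+(Z-1)\hat\zeta$, substitute $\hat\zeta=e-(\psi^+-\psi)/p$ in the last term, and sum by parts. This gives

$$N^2=z^\dagger\langle\hat\zeta(\zeta-Z)\rangle+z^\dagger\langle(Z-1)e\rangle+\frac{\omega z^\dagger}p\langle\psi(\zeta-Z)\rangle .$$

For the first term we use $z^\dagger(\zeta-Z)^2\le2H$. For the second we use $\|Z-1\|\le\|\hat\zeta\|$. For the third, $|\zeta-Z|\le H+\sqrt{2\zeta H}$, so

$$|\psi(\zeta-Z)|\lesssim H+\zeta\psi^2\lesssim H+\Psi.$$

Altogether,

$$N^2\lesssim N\big(\sqrt{\langle H\rangle}+\sqrt{\mathcal D}+\varepsilon N\big)+\langle H\rangle+\mathcal D .$$

Young's inequality and (19) give (13). ∎

### D. Proof of Theorem 1(iv)

Both "only if" statements are immediate. If $\bar z=0$, the AFE is GAS by (i), so there is no ADE and $\mathcal R\le1$. Assume $\bar z>0$.

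Fix a community and set

$$\vartheta=\sqrt{\frac{\delta}{b\bar zx^*}},\qquad c=\vartheta a-d.$$

Regard $(x,z)\in[x^*,1]\times[0,\bar z]$ as an input, and write $P=bxz$ and $\Gamma=\gamma x$. Condition (4) gives

$$1>\Gamma\ge(1+\vartheta)\Big(b\bar z+\frac\delta{\vartheta x^*}\Big)x\ge(1+\vartheta)\Big(P+\frac\delta\vartheta\Big).$$

Consequently, the Jacobian of (1) in the new coordinates,

$$\frac{\partial(a^+,c^+)}{\partial(a,c,P,\Gamma)}=\begin{pmatrix}1-\delta-(1+\vartheta)P&P&s&0\\ \vartheta\Gamma-(1+\vartheta)(\delta+\vartheta P)&1-\Gamma+\vartheta P&\vartheta s&d\end{pmatrix},$$

is nonnegative. The set of admissible $(a,c,x,z)$ is convex, so the update is nondecreasing in these four variables.

Consider a complete trajectory with $z_-=\inf z$ and $z_+=\sup z$. By (5) and (6), its inputs are admissible and lie between $(X_i(z_-),z_-)$ and $(X_i(z_+),z_+)$. Compare it with the two constant-input chains started from the same state at time $t_0$, and let $t_0\to-\infty$. This gives

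$$z_-F_i(z_-)\le a_i(t)\le z_+F_i(z_+).$$

Hence $F(z_+)\ge1$ if $z_+>0$, and $F(z_-)\le1$ if $z_->0$.

If there is no ADE, then $F<1$ on $(0,1]$. Thus $z_+=0$, and Lemma 1(b) applies.

If $\mathcal R>1$ and the ADE is unique, then $F>1$ on $[0,z^\dagger)$ and $F<1$ on $(z^\dagger,1]$. Thus $z_->0$ implies $z_+\le z^\dagger\le z_-$, and Lemma 1(c) applies. ∎

### E. Proof of Theorem 2

Take $W=I$, $\Lambda=0$, $x^0=\mathbf 1$, $m_i=1$ and $\xi_i=\kappa/(1+\kappa)$. Then $x_i^*=1/(1+\kappa)$ and $h_i=\kappa x_i^*$. For given $k_i>0$, set $\delta_i=\beta x_i^*/k_i$, so that $\mathcal R=\sum_iw_ik_i$. As $\beta\to0$ with $\gamma$ fixed, we have $\tau\to0$ and

$$F(z)\to\sum_iw_i\Phi_{k_i}(z),\qquad \Phi_k(z)=\Big[z+\frac1{k(1+\kappa z)}\Big]^{-1}.$$

**(i)** Let $n=1$ and $k_1=k\in(4\kappa/(1+\kappa)^2,1)$. At $z_1=(\kappa-1)/(2\kappa)$ we have $\Phi_k(z_1)>1$. For small $\beta$, the signs of $F-1$ at $0,z_1,1$ are $-,+,-$. Proposition 1 gives two ADEs.

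**(ii)** Keep $k$ and $z_1$, and fix $z_0\in(0,z_1)$ with $\Phi_k(z_0)<1$. Let $n=2$, $w=(1-\epsilon,\epsilon)$, $k_1=k$ and $k_2=2/\epsilon$. Then $\mathcal R>2$, while $\epsilon\Phi_{k_2}(z)\le\epsilon/z$. Choose $\epsilon$ small and then $\beta$ small. The signs of $F-1$ at $0,z_0,z_1,1$ are $+,-,+,-$, which gives three ADEs.

**(iii)** Let $n=1$ and $k_1=2$, and fix a small $\beta$. The equation $F=1$ reads

$$(1-z)(1+\kappa z)=\frac12+\frac{\delta z}{\gamma x^*}.$$

It has exactly one positive root $z$, which tends to zero with $\gamma$. In the notation of Part B, as $\gamma\to0$,

$$p=2\delta z+O(z^2),\qquad g=2\delta z+O(z^2),\qquad \eta=\kappa z+O(z^2).$$

Here $\hat y=\hat\zeta$ and $\lambda\hat\chi=\eta\hat\zeta$. By (10), the characteristic polynomial in $D=\lambda-1$ is

$$(1+D)\big[D^2+(p+g)D+p(g+\delta)\big]-\eta\delta(D+p+g).$$

It has a simple root $-1+O(z)$. Comparing coefficients, the remaining factor is $D^2+\alpha_1D+\alpha_0$, with

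$$\alpha_0=2\delta^2z+O(z^2),\qquad \alpha_1=(4-\kappa)\delta z+O(z^2).$$

The product of the two corresponding eigenvalues is

$$1-\alpha_1+\alpha_0=1+(\kappa-4+2\delta)\delta z+O(z^2).$$

For $\kappa\ge4$ and small $\gamma$, this exceeds one. Hence the unique ADE is unstable. ∎
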